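\documentclass[10pt,reqno]{article}
\usepackage[margin=3.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\WL}{\mathcal{WL}_r^d}
\newcommand{\DL}{\mathcal{DL}_r^d}
\newcommand{\SL}{\mathcal{SL}_r^d}
\newcommand{\KL}{\mathcal{KL}_r^d}
\newcommand{\EL}{\mathcal{EL}_r^d}
\newcommand{\one}{\mathds{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\spec}{\mathrm{sp}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pk}{pk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
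\DeclareMathOperator{\Gen}{Gen}
\DeclareMathOperator{\Lip}{Lip}

\title{Optimal Generalization Bounds in the Graphon-Signal Analysis of Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Building on work of Levie, Rauchwerger and Levie proved a generalization bound for all functions of attributed graphs that are Lipschitz in the cut distance. This class includes message passing neural networks (MPNNs). With $N$ training graphs, their bound behaves like $3.33/\sqrt{\ln\ln N}$. It is restricted to bounded kernels, takes no account of the size of the graphs, and comes with no lower bound. We give this theorem its optimal form. Specifically, 1) for graphs with at most $n$ nodes, $d$ feature channels and entropy $h$, we prove the rate $\sqrt{h/(\ln\ln N+n^{-1}\ln N)}+\sqrt{d/\ln N}$, which covers sparse graphs and unbounded kernels, 2) we prove a matching lower bound for every learning algorithm, 3) on graphon-signals, we lower the constant $3.33$ to $0.076$, and show that it cannot go below $0.027$, and 4) we obtain the rate $1/\sqrt{\ln\ln N}$ for the larger class of functions that are Lipschitz in the operator norm. The last two upper bounds rest on a regularity lemma in the operator norm with $\exp((1+o(1))/(2e\epsilon^2))$ parts, in which the constant $1/(2e)$ is exact.
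\end{abstract}

\section{Introduction}

A graph neural network accepts graphs of every size, so a theory of its generalization has to control a very large input space. One way to do this is to place all graphs in a single metric space, bound the covering number of that space, and show that the network is Lipschitz on it \cite{XM}. Levie \cite{Levie} carried out this program for message passing neural networks (MPNNs), using attributed graphons, or graphon-signals, with the cut distance. The resulting bounds assume nothing about the data distribution or the number of parameters.

Rauchwerger and Levie \cite{RL} extended the framework to multidimensional signals and to directed and signed kernels, and sharpened the generalization theorem. Combined with their covering number, that theorem bounds the generalization error of $L$-Lipschitz losses on $N$ samples by
\begin{equation}\label{eq:old}
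\big(4\sqrt{\ln 2}+o(1)\big)\frac{L}{\sqrt{\ln\ln N}},\qquad 4\sqrt{\ln2}=3.33\ldots
\end{equation}
This leaves several questions open. For graphs of edge density $\rho$, normalized by $\rho$, the bound deteriorates by the factor $1/\rho$. Its proof needs a sample that is doubly exponential in the signal dimension $d$. It does not improve when the graphs have at most $n$ nodes. It also does not say how far (\ref{eq:old}) is from the truth. Our results address these points.
\begin{itemize}
\item We prove a generalization bound of order
\[
\sqrt{\frac{h}{\ln\ln N+n^{-1}\ln N}}+\sqrt{\frac{d}{\ln N}}
\]
for kernels of entropy at most $h$, which need not be bounded (Theorem \ref{thm:main}). The factor $1/\rho$ becomes $\sqrt{\ln(1/\rho)}$, and the sample size needed is singly exponential in $d$ and in $n$.
\item We show that no learning algorithm does better, jointly in $N$, $n$, $h$ and $d$ (Theorem \ref{thm:main}). For $d\ge2$, the rate $1/\sqrt{\ln\ln N}$ is already attained by one-layer MPNNs (Theorem \ref{thm:mpnn}).
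\item On the four spaces of \cite{RL}, we determine the leading constant within a factor of $2.8$ for undirected graphs, and $4$ for directed graphs (Theorem \ref{thm:const}). For graphon-signals it lies between $0.027$ and $0.076$. Asymptotically, this replaces the logarithm of the sample size required by (\ref{eq:old}) with its $1929$th root.
\item We prove the rate $(\ln\ln N)^{-1/2}$ for all functions that are Lipschitz in the operator norm (Theorem \ref{thm:const}). For this larger class, the covering number of \cite{RL} gives only $(\ln\ln N)^{-1/4}$.
\end{itemize}

Several earlier results are close to ours. The weak regularity lemma is due to Frieze and Kannan \cite{FK}, and Conlon and Fox \cite{CF} showed that it needs $2^{\Omega(1/\epsilon^2)}$ parts. Klopp and Verzelen \cite{KV} built well separated families of step graphons in their study of graphon estimation. The doubly exponential order of the covering number of bounded graphons is implicit in their work, and we claim no novelty for that order by itself. Pascadi \cite[Appendix C]{Pas} used entropy to obtain the sharp factor $\sqrt{\ln(1/\rho)}$ in the weak regularity lemma. What we add is an exact regularity constant in the operator norm, nearly exact covering constants, the joint dependence on $n$, $h$ and $d$, and the consequences for learning.

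Other work uses different metrics or different hypothesis classes. The generalization theorems of \cite{RJL}, and of \cite{AGL} for sparse graphs, obtain finite covers from compactness in other metrics. The rates of \cite{LC} concern transfer from small inputs to large ones. For a fixed parametric architecture, much faster rates are known \cite{GJJ,LUZ}. Like the generalization theorem of \cite{RL}, our theorems concern the whole Lipschitz class, with no restriction on the architecture.

\section{Bounded and Unbounded Kernel-Signals}

We first recall the spaces of \cite{Levie,RL}, and then enlarge them. Write $[n]=\{1,\ldots,n\}$, $t_+=\max\{t,0\}$ and $\ln_+t=(\ln t)_+$. The Euclidean norm of a vector is denoted by $|\cdot|$.

A \emph{kernel} is an integrable function $W:[0,1]^2\to\R$. It acts on functions by $(Wg)(x)=\int W(x,y)g(y)\,dy$, and $W^*(x,y)=W(y,x)$. A \emph{signal} is a measurable function $f:[0,1]\to[-r,r]^d$, and the pair $(W,f)$ is a \emph{kernel-signal}. A weighted graph $G$ with $n$ nodes and node features induces a kernel-signal $(W_G,f)$: split $[0,1]$ into $n$ equal intervals, one for each node, and take the corresponding step functions.

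We call the four spaces of kernel-signals studied in \cite{RL} the \emph{bounded spaces}, and attach a number $\tau$ to each.
\[
\begin{array}{c|cccc}
\text{space}&\WL&\DL&\SL&\KL\\ \hline
\text{range of }W&[0,1]&[0,1]&[-1,1]&[-1,1]\\
\text{symmetry required}&\text{yes}&\text{no}&\text{yes}&\text{no}\\
\tau&1/4&1/2&1&2
\end{array}
\]
The elements of $\WL$ are the \emph{graphon-signals}.

\begin{definition}[Kernel-Signals of Bounded Entropy]
For $h\ge1$ and $n\in\mathbb N$, the space $\EL(h,n)$ consists of the kernel-signals that are induced by weighted graphs with at most $n$ nodes and satisfy
\[
\int|W|\le1,\qquad \int|W|\ln_+|W|\le h.
\]
The space $\EL(h,\infty)$ consists of all kernel-signals that satisfy these two inequalities.
\end{definition}

All four bounded spaces lie in $\EL(1,\infty)$. If $G$ is a simple graph of density $\rho=\int W_G$, then $W_G/\rho$ is admissible with $h=\max\{1,\ln(1/\rho)\}$. Every kernel in the unit ball of $L^p$, $p>1$, is admissible with $h=\max\{1,1/(p-1)\}$.

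\section{Message Passing Neural Networks}

We use the model of \cite{Levie,RL}. A \emph{message function} has the form
\[
\Phi(a,b)=\sum_{k=1}^K\xi_{k,\rm rec}(a)\odot\xi_{k,\rm trans}(b),
\]
where the factors are Lipschitz maps between Euclidean spaces and $\odot$ is the entrywise product. A \emph{$T$-layer MPNN with readout} consists of message functions $\Phi^{(t)}$, Lipschitz update functions $\mu^{(t)}$ and a Lipschitz readout function $\psi$. Starting from $f^{(0)}=f$, it computes
\[
f^{(t)}(x)=\mu^{(t)}\Big(f^{(t-1)}(x),\int W(x,y)\,\Phi^{(t)}\big(f^{(t-1)}(x),f^{(t-1)}(y)\big)dy\Big),\qquad t\in[T],
\]
and returns $\Theta(W,f)=\psi\big(\int f^{(T)}(x)\,dx\big)$.

For $W=W_G$, each node sums its messages and divides by the number of nodes $n$, which erases the messages of a sparse graph. If $G$ has maximal degree $\Delta$, it is more natural to divide by $\Delta$. This corresponds to the kernel $(n/\Delta)W_G$, which is admissible with $h=\max\{1,\ln(n/\Delta)\}$.

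\section{Sharp Graphon-Signal Analysis}

This section measures the size of the spaces defined above. The proofs are collected in the appendices.

\subsection{The Cut Distance and the Spectral Distance}

As in \cite{RL}, the \emph{cut norms} of a kernel and of a signal are
\[
\norm{W}_\square=\sup_{S,T\subseteq[0,1]}\Big|\int_{S\times T}W\Big|,\qquad
\norm{f}_\square=\frac1d\sup_{S\subseteq[0,1]}\Big\|\int_Sf\Big\|_{\ell^1}.
\]
We write $\norm{W}_{\op}$ for the operator norm on $L^2[0,1]$, and $\norm{f}_2^2=\frac1d\int|f|^2$. A \emph{relabeling} is a measure preserving bijection $\phi$ between subsets of $[0,1]$ of full measure. It acts by $W^\phi(x,y)=W(\phi(x),\phi(y))$ and $f^\phi=f\circ\phi$.

\begin{definition}[The Two Distances]
The \emph{cut distance} and the \emph{spectral distance} between $(W,f)$ and $(V,g)$ are
\[
\delta_\square=\inf_\phi\big(\norm{W-V^\phi}_\square+\norm{f-g^\phi}_\square\big),\qquad
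\delta_{\spec}=\inf_\phi\big(\norm{W-V^\phi}_{\op}+\norm{f-g^\phi}_2\big).
\]
\end{definition}

We identify kernel-signals at distance zero. On the bounded spaces, $\delta_\square\le\delta_{\spec}\le O_{r,d}(\sqrt{\delta_\square})$ (see \cite[Appendix E]{Jan} for the kernel part). Thus the two distances have the same Borel sets. However, $\delta_{\spec}$ has more Lipschitz functions. One example is the top eigenvalue of a graphon: the kernel $\one_{[0,\alpha]^2}$ has top eigenvalue $\alpha$ and cut norm $\alpha^2$.

\subsection{Regularity Lemmas}

For a finite measurable partition $\cP$ of $[0,1]$, let $E_\cP$ be the operator that averages a function over each part. The usual way to approximate a kernel in the operator norm is to round its leading singular functions, as in \cite{Sze,DT}. This produces $(1/\epsilon)^{O(1/\epsilon^2)}$ parts. The next theorem gives the exact exponent.

\begin{theorem}[Spectral Regularity Lemma]\label{thm:reg}
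Let $W$ be a kernel with $\int W(x,y)^2dy\le1$ for almost every $x$. There is a partition $\cP$ into at most
\[
\exp\Big(\frac{1+o(1)}{2e\,\epsilon^2}\Big)
\]
parts such that $\norm{(I-E_\cP)W}_{\op}\le\epsilon$. Here $o(1)\to0$ as $\epsilon\to0$, uniformly in $W$. The constant $1/(2e)$ cannot be decreased for this class of kernels, even if $W$ is symmetric.
\end{theorem}

For symmetric $W$, the step kernel $E_\cP WE_\cP$ is then within $2\epsilon$ of $W$ in the operator norm.

For kernels of bounded entropy we use a multiplicative form of the decomposition of \cite{FK}. The argument is the standard one of multiplicative weights; compare \cite{TTV} and \cite[Appendix C]{Pas}.

\begin{lemma}[Entropic Regularity Lemma]\label{lem:ent}
Let $\eta>0$ and $m\in\mathbb N$. Let $U\ge0$ be a kernel with $\int U=1$ and $\int U\ln U\le m\eta^2$. There is a kernel $\theta=\eta\sum_{i=1}^m\pm\one_{S_i\times T_i}$ such that
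\[
\Big\|U-\frac{e^\theta}{\int e^\theta}\Big\|_\square\le2\eta .
\]
If $U$ is induced by a weighted graph, the sets $S_i,T_i$ can be taken to be unions of its node intervals.
\end{lemma}

Theorem \ref{thm:reg} and Lemma \ref{lem:ent} are proved in Appendix \ref{app:reg}.

\subsection{Covering and Packing Numbers}

Let $\kappa_\square(\epsilon)$ and $\kappa_{\spec}(\epsilon)$ be the least numbers of sets of \emph{diameter} at most $\epsilon$, in the respective distance, that cover the space. Such a set lies in the closed ball of radius $\epsilon$ around any of its points, so $\kappa_\square(\epsilon)$ also bounds the covering number of \cite{RL}. Let $\pk(\epsilon)$ be the largest number of points with pairwise cut distances at least $\epsilon$. Clearly $\pk(\epsilon)\le\kappa_\square(\epsilon')$ whenever $\epsilon'<\epsilon$.

\begin{theorem}\label{thm:covb}
Fix $r$ and $d$. On each bounded space, as $\epsilon\to0$,
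\[
\ln\ln\kappa_{\spec}(\epsilon)\le\frac{\tau+o(1)}{e\,\epsilon^2},\qquad
\ln\ln\kappa_\square(\epsilon)\le\frac{\tau+o(1)}{16e\,\epsilon^2}.
\]
On $\WL$ and $\SL$,
\[
\ln\ln\pk(\epsilon)\ge\frac{\tau-o(1)}{4\pi^3e\,\epsilon^2}.
\]
\end{theorem}

The next theorem gives the dependence on the remaining parameters.

\begin{theorem}\label{thm:cove}
Put $\Psi(t)=\min\{e^{ht},nht\}+dt$. There are $c_1,c_2>0$, depending only on $r$, such that the following hold on $\EL(h,n)$.
\begin{enumerate}
\item $\ln\kappa_\square(\epsilon)\le\Psi(c_1/\epsilon^2)$ for every $\epsilon>0$.
\item $\ln\pk(\epsilon)\ge\Psi(c_2/\epsilon^2)$ whenever $0<\epsilon\le c_2$ and $n\ge e^h/\epsilon^2$. The packing consists of simple undirected graphs with signals, with all kernels multiplied by $\lfloor e^{h-1}\rfloor$.
\end{enumerate}
\end{theorem}

The upper bounds in both theorems are proved in Appendix \ref{app:cov}, and the lower bounds in Appendix \ref{app:pack}.

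\section{Sharp Graphon-Signal Analysis of MPNNs}

We now turn these estimates into generalization theorems. We first check that MPNNs remain Lipschitz on unbounded kernels.

\subsection{Lipschitz Continuity on Sparse Graphs}

The Lipschitz estimates of \cite{Levie,RL} need only bounded degrees, rather than a bounded kernel.

\begin{proposition}\label{prop:lip}
Consider the kernel-signals with $\int|W(x,y)|\,dy\le1$ and $\int|W(y,x)|\,dy\le1$ for almost every $x$. On this set, every MPNN with readout is bounded and Lipschitz in $\delta_\square$. Both constants depend only on $r$, $T$, $K$, the feature dimensions, and the Lipschitz constants and values at zero of the functions that define the network.
\end{proposition}

In particular, an MPNN that divides by the maximal degree has a Lipschitz constant that does not depend on the size or the density of the graph. The proof is in Appendix \ref{app:mpnn}.

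\subsection{Optimal Generalization Theorems}

Let $\X$ be a set of kernel-signals, and let $\delta$ be one of the two distances. Let $\nu$ be a Borel probability measure on $\X\times\{0,1\}^C$, and let $(X_i,C_i)$, $i\in[N]$, be independent samples from $\nu$. The hypothesis class $\Lip$ consists of all $\Upsilon:\X\to\R^{d'}$ that are $L_{\mathcal H}$-Lipschitz in $\delta$ and bounded by $B_{\mathcal H}$, with respect to the $\ell^\infty$ norm. On this range of predictions, the loss $\mathcal E(u,c)$ is $L_{\mathcal E}$-Lipschitz in $u$ and bounded in absolute value by $B$. Put $L=L_{\mathcal E}L_{\mathcal H}$. The setting of \cite{RL} satisfies these assumptions, with $L$ and $B$ no larger than the constants used there. The two risks and the generalization error are
\[
\mathcal R(\Upsilon)=\int\mathcal E(\Upsilon(x),c)\,d\nu,\qquad
\hat{\mathcal R}(\Upsilon)=\frac1N\sum_{i=1}^N\mathcal E(\Upsilon(X_i),C_i),\qquad
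\Gen=\sup_{\Upsilon\in\Lip}|\mathcal R(\Upsilon)-\hat{\mathcal R}(\Upsilon)|.
\]
For $0<p\le1$, our upper bounds contain the lower order term
\[
\zeta_N=B\sqrt{\frac{2\big(2^C\sqrt N\ln2+\ln(1/p)\big)}{N}}=O(N^{-1/4}).
\]

Lower bounds are stated in the \emph{unit setting}, where $\delta=\delta_\square$, $C=d'=L_{\mathcal H}=B_{\mathcal H}=1$ and $\mathcal E(u,c)=|u-c|$. There $L=1$.

\begin{definition}
An error $\epsilon$ is \emph{unavoidable} with $N$ samples if both of the following hold in the unit setting.
\begin{enumerate}
\item For some $\nu$, we have $\Gen\ge\epsilon$ almost surely.
\item For every learning algorithm, whose output $\hat\Upsilon$ need not lie in $\Lip$, there is a $\nu$ with $\E\,\mathcal R(\hat\Upsilon)-\inf_{\Upsilon\in\Lip}\mathcal R(\Upsilon)\ge\epsilon/2$.
\end{enumerate}
\end{definition}

\begin{theorem}[Optimal Generalization Theorem]\label{thm:main}
Let $N\ge100$, $h\ge1$, $d\in\mathbb N$, $n\in\mathbb N\cup\{\infty\}$ and $\delta=\delta_\square$. Put
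\[
\varrho=\min\Big\{1,\ \sqrt{\frac{h}{\ln\ln N+n^{-1}\ln N}}+\sqrt{\frac{d}{\ln N}}\Big\}.
\]
There is a constant $c_3$, depending only on $r$, with the following properties.
\begin{enumerate}
\item For every $\X\subseteq\EL(h,n)$ and every $\nu$, with probability at least $1-p$,
\[
\Gen\le c_3L\varrho+\zeta_N .
\]
\item If $n\ge c_3e^h/\varrho^2$, then the error $\varrho/c_3$ is unavoidable on $\EL(h,n)$. For $h=1$ it is unavoidable already on simple undirected graphs with at most $n$ nodes.
\end{enumerate}
\end{theorem}

The condition in part 2 is empty for $n=\infty$. For finite $n$, it holds whenever $n\ge ce^h$ and $\ln N\le he^{-h}n^2/c$, for a large constant $c$. Up to a constant factor, $he^{-h}n^2$ is the logarithm of the number of graphs with $n$ nodes and density $e^{-h}$. So, on a logarithmic scale, the rate is optimal until the sample is large enough to list all such graphs. By Proposition \ref{prop:lip}, part 1 applies to MPNNs that divide by the maximal degree.

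In the setting of \cite{RL} we can also locate the leading constant, and enlarge the hypothesis class.

\begin{theorem}[The Leading Constant]\label{thm:const}
Let $\X$ be a bounded space, and put
\[
\epsilon_N=\frac14\sqrt{\frac{\tau}{e\ln\ln N}} .
\]
The following hold as $N\to\infty$, with $o(1)$ terms that depend only on $N$, $r$ and $d$.
\begin{enumerate}
\item For every $\nu$, with probability at least $1-p$,
\[
\Gen\le\begin{cases}(1+o(1))\,L\epsilon_N+\zeta_N&\text{if }\delta=\delta_\square,\\ (4+o(1))\,L\epsilon_N+\zeta_N&\text{if }\delta=\delta_{\spec}.\end{cases}
\]
\item The error $(2\pi^{-3/2}-o(1))\,\epsilon_N$ is unavoidable on $\WL$ and $\SL$. The error $(\sqrt2\,\pi^{-3/2}-o(1))\,\epsilon_N$ is unavoidable on $\DL$ and $\KL$.
\end{enumerate}
\end{theorem}

Here $2\pi^{-3/2}>1/2.8$ and $\sqrt2\,\pi^{-3/2}>1/4$. For graphon-signals, the constant of (\ref{eq:old}) is replaced by $1/(8\sqrt e)=0.0758\ldots$, and the lower bound is $0.0272\ldots$. Since $\delta_\square\le\delta_{\spec}$, the lower bound on $\Gen$ also shows that the rate for $\delta_{\spec}$ is optimal. Theorems \ref{thm:main} and \ref{thm:const} are proved in Appendix \ref{app:gen}.

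\subsection{Optimality Within the Class of MPNNs}

One might hope that the slow rate comes from replacing MPNNs by all Lipschitz functions. If only the Lipschitz constant in the cut distance is controlled, this is not the case.

\begin{theorem}\label{thm:mpnn}
Let $d\ge2$, and consider the unit setting on $\KL$. There is $c>0$, depending only on $r$ and $d$, such that for every $N\ge100$ some distribution $\nu$ on simple undirected graphs with signals has the following property. Almost surely, there is a one-layer MPNN with readout $\Theta\in\Lip$ such that
\[
\hat{\mathcal R}(\Theta)=0\qquad\text{and}\qquad\mathcal R(\Theta)\ge\frac{c}{\sqrt{\ln\ln N}} .
\]
\end{theorem}

The hidden dimensions of this network grow with $N$. The proof is in Appendix \ref{app:mpnn}.

\section{Conclusion}

We determined the worst-case generalization error of functions that are Lipschitz in the cut distance, up to a constant factor, in terms of the sample size, the graph size, the entropy of the kernel and the signal dimension. On the spaces of \cite{RL}, we located the leading constant within a small factor and extended the bound to the spectral distance. The exact value of that constant remains open.

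\begin{thebibliography}{99}\small
\bibitem{AGL} O. Amran, T. Gilat, and R. Levie. A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785, 2026.
\bibitem{CF} D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. \emph{Geom. Funct. Anal.}, 22, 2012.
\bibitem{DPP} I. Dumer, M. S. Pinsker, and V. V. Prelov. On coverings of ellipsoids in Euclidean spaces. \emph{IEEE Trans. Inform. Theory}, 50, 2004.
\bibitem{DT} M. D\v{z}amonja and I. Toma\v{s}i\'c. Graphons arising from graphs definable over finite fields. arXiv:1707.06296, 2017.
\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
\bibitem{GJJ} V. Garg, S. Jegelka, and T. Jaakkola. Generalization and representational limits of graph neural networks. \emph{ICML}, 2020.
\bibitem{Jan} S. Janson. \emph{Graphons, cut norm and distance, couplings and rearrangements}. NYJM Monographs 4, 2013.
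\bibitem{KV} O. Klopp and N. Verzelen. Optimal graphon estimation in cut distance. \emph{Probab. Theory Related Fields}, 174, 2019.
\bibitem{Levie} R. Levie. A graphon-signal analysis of graph neural networks. \emph{NeurIPS}, 2023.
\bibitem{LC} E. Levin and V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.
\bibitem{LUZ} R. Liao, R. Urtasun, and R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. \emph{ICLR}, 2021.
\bibitem{LS} L. Lov\'asz and B. Szegedy. Szemer\'edi's lemma for the analyst. \emph{Geom. Funct. Anal.}, 17, 2007.
\bibitem{Pas} A. Pascadi. The sparse regularity method with Schatten norms and entropy. arXiv:2305.08567, 2023.
\bibitem{RJL} L. Rauchwerger, S. Jegelka, and R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. \emph{ICLR}, 2025.
\bibitem{RL} L. Rauchwerger and R. Levie. A note on graphon-signal analysis of graph neural networks. arXiv:2508.18564, 2025.
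\bibitem{Rog} C. A. Rogers. Covering a sphere with spheres. \emph{Mathematika}, 10, 1963.
\bibitem{Sze} B. Szegedy. Limits of kernel operators and the spectral regularity lemma. \emph{European J. Combin.}, 32, 2011.
\bibitem{TTV} L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{IEEE Conference on Computational Complexity}, 2009.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{XM} H. Xu and S. Mannor. Robustness and generalization. \emph{Machine Learning}, 86, 2012.
\end{thebibliography}

\appendix

\section{Properties of the Cut Norm}

We use three elementary estimates. For a kernel $U$ and a bounded function $g$,
\begin{equation}\label{eq:inf1}
\norm{Ug}_1\le4\norm{U}_\square\norm{g}_\infty .
\end{equation}
This follows by splitting $g$ and $\sgn(Ug)$ into positive and negative parts. Writing $\one_S=(1+u)/2$ and $\one_T=(1+v)/2$, with $u,v$ taking values $\pm1$, gives
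\begin{equation}\label{eq:quarter}
\norm{U}_\square\le\tfrac14\norm{U}_{\op}+\norm{U1}_2+\norm{U^*1}_2 .
\end{equation}
For a bounded $f:[0,1]\to\R^d$ and a $\pm1$-valued function $v$,
\begin{equation}\label{eq:sig}
\frac1d\Big\|\int fv\Big\|_{\ell^1}\le2\norm{f}_\square,\qquad\text{and hence}\qquad\int\norm{f(x)}_{\ell^1}dx\le2d^2\norm{f}_\square .
\end{equation}
We also use the volume bound that the unit ball of a $j$-dimensional normed space has an $\alpha$-net of size at most $(3/\alpha)^j$, for $0<\alpha\le1$.

\section{Proofs of the Regularity Lemmas}\label{app:reg}

To prove Theorem \ref{thm:reg}, we quantize the rows of $W$ for one quadratic loss at a time, and then mix the quantizers by the minimax theorem. The first step is a covering of an ellipsoid, obtained by the block method of Dumer, Pinsker and Prelov \cite{DPP}. We use the following theorem of Rogers \cite{Rog}: there is an absolute constant $c_0$ such that, for all $j\ge1$ and $R\ge1$, a ball of radius $R$ in $\R^j$ can be covered by at most $c_0j^{5/2}R^j$ unit balls. (Rogers assumes $j\ge9$. For smaller $j$ the volume bound suffices.)

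\begin{lemma}\label{lem:ell}
Let $Q$ be a positive semidefinite $M\times M$ matrix of trace $1$. The Euclidean unit ball can be covered by $\exp\big((1+o(1))/(2e\epsilon^2)\big)$ sets of the form
\[
\{x:\ip{x-z}{Q(x-z)}\le\epsilon^2(1+\epsilon)\}.
\]
The $o(1)$ term depends only on $\epsilon$.
\end{lemma}

\begin{proof}
We may assume that $Q$ is diagonal, with entries $a_i^2$, $a_i\ge0$. Let $J=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$, and split the coordinates into the blocks
\[
I_0=\{i:a_i\le\epsilon\},\qquad I_l=\{i:\epsilon e^{(l-1)\epsilon}<a_i\le\epsilon e^{l\epsilon}\},\quad l\in[J].
\]
At most $\epsilon^{-2}$ coordinates lie outside $I_0$.

Let $|x|\le1$, and let $x_l$ be its restriction to $I_l$. For $l\in[J]$, let $t_l$ be the least positive multiple of $\epsilon/J$ that is at least $|x_l|^2$. For each nonempty block and each possible $t_l$, fix a cover of the ball of radius $\sqrt{t_l}$ in $\R^{I_l}$ by balls of radius $e^{-l\epsilon}\sqrt{t_l}$, as in Rogers' theorem. Let $z_l$ be the center of a ball containing $x_l$, and let $z_0=0$. Then
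\[
\ip{x-z}{Q(x-z)}\le\epsilon^2|x_0|^2+\epsilon^2\sum_{l=1}^Jt_l\le\epsilon^2(1+\epsilon).
\]
There are at most $(J/\epsilon+1)^J$ vectors $(t_l)$. So the logarithm of the number of possible $z$ is at most
\[
O\big(J\ln(1/\epsilon)\big)+\sum_{l=1}^J|I_l|\,l\epsilon
\le o(\epsilon^{-2})+\sum_{i\notin I_0}\Big(\ln\frac{a_i}{\epsilon}+\epsilon\Big)
\le o(\epsilon^{-2})+\frac1{2e\epsilon^2}.
\]
The last step uses $\ln t\le t^2/(2e)$ and $\sum a_i^2=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Let $v_1,\ldots,v_M$ be the orthonormal right singular functions of $W$ with singular values above $\epsilon^2$. Since $\int W^2\le1$, we have $M\le\epsilon^{-4}$. We may assume $M\ge1$. Put $X(x)=(Wv_i(x))_{i\in[M]}$. By Bessel's inequality, $|X|\le1$ almost everywhere. For a partition $\cP$, put
\[
Y_\cP=(X-E_\cP X)(X-E_\cP X)^\top,\qquad\Sigma_\cP=\int Y_\cP .
\]
Then
\begin{equation}\label{eq:sigma}
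\norm{(I-E_\cP)W}_{\op}\le\norm{\Sigma_\cP}_{\op}^{1/2}+\epsilon^2 .
\end{equation}
Since $E_\cP$ is an orthogonal projection, every $Z:[0,1]\to\R^M$ that is constant on the parts of $\cP$ satisfies
\begin{equation}\label{eq:psd}
\Sigma_\cP\preceq\int(X-Z)(X-Z)^\top .
\end{equation}

Let $q$ be the number of sets in Lemma \ref{lem:ell}, and let $\mathcal S$ be the set of all $\Sigma_\cP$ for which $\cP$ has at most $q$ parts. Given $Q\succeq0$ of trace $1$, partition $[0,1]$ according to the first set of the cover that contains $X(x)$. By (\ref{eq:psd}), this gives $\Sigma\in\mathcal S$ with $\tr(Q\Sigma)\le\epsilon^2(1+\epsilon)$. The minimax theorem, applied to the compact convex set $\overline{\operatorname{conv}}\,\mathcal S$, yields
\[
\min_{\Sigma\in\overline{\operatorname{conv}}\,\mathcal S}\norm{\Sigma}_{\op}
=\max_Q\min_{\Sigma\in\overline{\operatorname{conv}}\,\mathcal S}\tr(Q\Sigma)\le\epsilon^2(1+\epsilon).
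\]
By Carath\'eodory's theorem, there is a convex combination $\sum_j\alpha_j\Sigma_{\cP_j}$ of at most $M^2+1$ elements of $\mathcal S$ whose norm is at most $\epsilon^2(1+2\epsilon)$.

Lyapunov's convexity theorem states that the range of an atomless $\R^k$-valued measure is convex. Applied repeatedly to the entries of the $Y_{\cP_j}$, it gives a partition $\{A_j\}$ of $[0,1]$ with $\int_{A_j}Y_{\cP_j}=\alpha_j\Sigma_{\cP_j}$ for every $j$. Let $\cP$ consist of the sets $A_j\cap S$ with $S\in\cP_j$. It has at most $(M^2+1)q$ parts. Taking $Z=E_{\cP_j}X$ on $A_j$ in (\ref{eq:psd}) gives $\Sigma_\cP\preceq\sum_j\alpha_j\Sigma_{\cP_j}$. By (\ref{eq:sigma}), $\norm{(I-E_\cP)W}_{\op}\le\epsilon+2\epsilon^2$. Replacing $\epsilon$ by $\epsilon-2\epsilon^2$ proves the upper bound.

For the lower bound, let $m=\lfloor1/(e\epsilon^2)\rfloor-2$. Let $u:[0,1]\to\R^m$ be uniformly distributed in the unit ball, and put $W(x,y)=\sqrt{m+2}\,\ip{u(x)}{u(y)}$. The functions $\sqrt{m+2}\,u_i$ are orthonormal. Hence $\int W(x,y)^2dy=|u(x)|^2\le1$, and
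\[
\norm{(I-E_\cP)W}_{\op}^2=\Big\|\int(u-E_\cP u)(u-E_\cP u)^\top\Big\|_{\op}\ge\frac1m\int|u-E_\cP u|^2 .
\]
If $\cP$ has $q$ parts, the set where $|u-E_\cP u|\le t$ has measure at most $qt^m$. Therefore
\[
\int|u-E_\cP u|^2\ge\int_0^{q^{-1/m}}2t(1-qt^m)\,dt=\frac{m}{m+2}\,q^{-2/m}.
\]
An error of at most $\epsilon$ thus forces $q^{-2/m}\le(m+2)\epsilon^2\le1/e$, that is, $q\ge e^{m/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ent}]
Write $V_\theta=e^\theta/\int e^\theta$ and $D(\theta)=\int U\ln(U/V_\theta)\ge0$. Start from $\theta=0$, where $D\le m\eta^2$. If $\norm{U-V_\theta}_\square>2\eta$, choose a rectangle $R=S\times T$ and a sign $\sigma$ with $\sigma\int_R(U-V_\theta)>2\eta$. Add $\sigma\eta\one_R$ to $\theta$. By Hoeffding's lemma, $D$ changes by
\[
-\sigma\eta\int_RU+\ln\int e^{\sigma\eta\one_R}V_\theta\le-\sigma\eta\int_R(U-V_\theta)+\frac{\eta^2}8<-\eta^2 .
\]
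So the process stops within $m$ steps, and we pad $\theta$ with empty rectangles. The integral of a step kernel over $S\times T$ is bilinear in the fractions of the steps that lie in $S$ and in $T$. Its cut norm is therefore attained on unions of steps, which gives the last assertion by induction.
\end{proof}

\section{Upper Bounds on Covering Numbers}\label{app:cov}

\subsection{Bounded Kernel-Signals}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:covb}]
First let $W$ take values in $[-1,1]$. Thus $\tau=1$ in the symmetric case, and $\tau=2$ otherwise. Let $\eta>0$ be small. Implied constants may depend on $r$ and $d$.

\emph{An equipartition.} Apply Theorem \ref{thm:reg} with error $\eta$ to $W$, and also to $W^*$ if $\tau=2$. Take the common refinement. Refine further so that each coordinate of $F=(f,W1,W^*1)$ varies by at most $\eta^2$ on each part. Refining does not increase the errors. We obtain at most $q$ parts, where $q=\exp\big((\tau+o(1))/(2e\eta^2)\big)$ does not depend on $(W,f)$.

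Let $s=\lceil q/\eta^4\rceil$. From each part cut as many pieces of measure $1/s$ as possible. The leftover set has measure at most $\eta^4$, and we cut it too into pieces of measure $1/s$. After relabeling $(W,f)$, the pieces are the $s$ equal intervals. Let $E$ average over these intervals. Since $|Wg|\le\norm{g}_2$ pointwise, the leftover set contributes at most $\eta^4\norm{g}_2^2$ to $\norm{(I-E)Wg}_2^2$. The same holds for $W^*$. Hence
\begin{equation}\label{eq:equi}
\norm{(I-E)W}_{\op},\ \norm{W(I-E)}_{\op}\le\eta+\eta^2,\qquad\norm{F-EF}_2=O(\eta^2).
\end{equation}

\emph{The classes.} Obtain $W_0$ from $W$ by dropping the singular values that are at most $\eta^2$. Its rank is at most $M=\lceil\eta^{-4}\rceil$. Let $H_0$ be the range of $E$, with the normalized indicators of the intervals as its basis. Choose orthonormal functions $e_1,\ldots,e_{2M}\perp H_0$, with span $H_1$, such that $H_0\oplus H_1$ contains the ranges of $W_0$ and $W_0^*$. Then $W_0$ vanishes on the orthogonal complement of $H_0\oplus H_1$. On this space it is given by a matrix
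\[
A=\begin{pmatrix}A_{00}&A_{01}\\A_{10}&A_{11}\end{pmatrix}.
\]
By (\ref{eq:equi}), the second block row and the second block column of $A$ have norm at most $\eta'=\eta+2\eta^2$.

Write $A=YZ^\top$, where $Y$ and $Z$ are $(s+2M)\times M$ matrices of operator norm at most $1$. Fix an $\eta^2$-net of such matrices. Classify $(W,f)$ by the net points nearest to $Y$ and $Z$, and by the values of $EF$ rounded to multiples of $\eta^2$. The logarithm of the number of classes is $O\big((s+M)M\ln(1/\eta)\big)$. Thus
\begin{equation}\label{eq:classes}
\ln\ln(\text{number of classes})\le\frac{\tau+o(1)}{2e\eta^2}.
\end{equation}

\emph{The diameter of a class.} Let $(W,f)$ and $(W',f')$ be in the same class, so that $\norm{A-A'}_{\op}=O(\eta^2)$. Let $\phi$ be a relabeling that maps each of the $s$ intervals to itself and is mixing on it. For example, take a copy of the two-sided Bernoulli shift on each interval. Every power $\phi^t$ fixes $H_0$ pointwise, so $\norm{F-F'\circ\phi^t}_2=O(\eta^2)$.

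The functions $e_i$ and $e_j'$ have mean zero on each interval. Hence $\ip{e_i}{e_j'\circ\phi^t}\to0$ as $t\to\infty$. So the system formed by the basis of $H_0$, the $e_i$ and the $e'_j\circ\phi^t$ has a Gram matrix that tends to the identity. It follows that, for large $t$,
\[
\norm{W-(W')^{\phi^t}}_{\op}\le\norm{D}_{\op}+O(\eta^2),\qquad
D=\begin{pmatrix}0&A_{01}&-A_{01}\\A_{10}&A_{11}&0\\-A_{10}&0&-A_{11}\end{pmatrix}.
\]
For $x=(x_0,x_1,x_2)$, put $x_\pm=(x_1\pm x_2)/\sqrt2$. Applying the same rotation to the last two components of $Dx$ gives
\begin{align*}
|Dx|^2&=2|A_{01}x_-|^2+|A_{11}x_-|^2+|\sqrt2A_{10}x_0+A_{11}x_+|^2\\
&\le\eta'^2\big(2|x_-|^2+2|x_0|^2+|x_+|^2\big)\le2\eta'^2|x|^2 .
\end{align*}
So each class has spectral diameter at most $\sqrt2\,\eta+O(\eta^2)$. Since $F$ includes both degree functions, (\ref{eq:quarter}) shows that its cut diameter is at most $\sqrt2\,\eta/4+O(\eta^2)$. Substituting into (\ref{eq:classes}) proves both bounds for $\SL$ and $\KL$.

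If $W$ takes values in $[0,1]$, apply the construction to $2W-1$. This halves the leading terms of both diameters, and so divides $\tau$ by $4$.
\end{proof}

\subsection{Kernel-Signals of Bounded Entropy}

\begin{proof}[Proof of Theorem \ref{thm:cove}, part 1]
Dividing the signals by $r$ changes distances by a factor of at most $\max\{r,1/r\}$, so assume $r=1$. The space then has diameter at most $4$. It suffices to show, for $0<\eta\le1$, that $\ln\kappa_\square(28\eta)\le\Psi(O(\eta^{-2}))$. Put $m=\lceil3h/\eta^2\rceil$ and $m'=\lceil1/\eta^2\rceil\le m$.

\emph{The kernel.} Let $W_\pm$ be the positive and negative parts of $W$, and let $U_\pm=W_\pm+1-\int W_\pm$. These are probability densities, and $W=U_+-U_-+\int W$. Since $(1+t)\ln(1+t)\le t\ln_+t+2t$ for $t\ge0$, we have $\int U_\pm\ln U_\pm\le h+2\le m\eta^2$. Let $\theta_\pm$ be given by Lemma \ref{lem:ent}. Round $\ln\int e^{\theta_\pm}$ and $\int W$ toward zero to multiples $z_\pm$ and $w$ of $\eta$. Put
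\[
V=e^{\theta_+-z_+}-e^{\theta_--z_-}+w .
\]
Then $\norm{W-V}_\square\le4\eta+2(e^\eta-1)+\eta\le9\eta$. Also $|\theta_\pm|,|z_\pm|\le m\eta$, so $|V|\le e^{3m}$.

\emph{The signal.} View $f$ as a function on $[0,1]\times[d]$, with the uniform probability measure, and follow \cite{FK}. Start from $g=0$. Whenever $\sigma\int_{S\times T}(f-g)>\eta$ for a sign $\sigma$, a set $S\subseteq[0,1]$ and a set $T\subseteq[d]$, add $\sigma\eta\one_{S\times T}$ to $g$. Each step decreases $\int(f-g)^2$ by more than $\eta^2$. So the process stops within $m'$ steps, and we pad with empty sets. Splitting the channels according to the sign of $\int_S(f_i-g_i)$ shows that $\norm{f-g}_\square\le2\eta$. Each coordinate of $g$ is bounded by $m'\le e^{3m}$.

\emph{Counting.} The pair $(V,g)$ is within $11\eta$ of $(W,f)$. Its \emph{description} consists of the signs, the numbers $z_\pm,w$, and the $m'$ subsets of $[d]$. There are $\exp(O(m+dm'))$ descriptions. The \emph{type} of a point $x\in[0,1]$ records which of the $4m+m'$ chosen subsets of $[0,1]$ contain it. There are $q\le2^{5m}$ types. Given the description, $V(x,y)$ and $g(x)$ depend only on the types of $x$ and $y$.

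If $n<\infty$, all the subsets can be chosen as unions of node intervals. The distribution of types then takes at most $\sum_{j\le n}q^j\le2q^n$ values. Together with the description, it determines $(V,g)$ up to relabeling. This gives $\exp(O(nm+dm'))$ classes of diameter at most $22\eta$.

For any $n$, we may instead round the measure of each type down to a multiple of $\gamma/q$, where $\gamma=\eta e^{-3m}$. There are at most $(2q/\gamma)^q=\exp(e^{O(m)})$ outcomes. If two pairs have the same description and the same outcome, some relabeling makes their types agree outside a set of measure at most $\gamma$. Their approximants are then within $6\gamma e^{3m}=6\eta$ of each other. This gives $\exp(e^{O(m)}+O(dm'))$ classes of diameter at most $28\eta$. The smaller of the two counts is the required bound.
\end{proof}

\section{Lower Bounds on Packing Numbers}\label{app:pack}

Both constructions are random, and use the following observation.

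\begin{lemma}\label{lem:greedy}
Let $Y$ be a random kernel-signal with finitely many values, and let $\mathcal G$ be an event. If $\PP(\mathcal G\cap\{\delta_\square(Y,y)<\epsilon\})\le p$ for every value $y$, then some $\PP(\mathcal G)/p$ or more of the values have pairwise cut distances at least $\epsilon$.
\end{lemma}

\begin{proof}
The open $\epsilon$-balls around a maximal separated set of values cover all the values.
\end{proof}

\subsection{Bounded Kernel-Signals}

We sample from the hemisphere kernel, which Lov\'asz and Szegedy \cite{LS} used to bound the size of weak regularity partitions from below.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:covb}]
All signals are zero. The map $W\mapsto(1+W)/2$ halves distances, so it suffices to treat $\SL$. Fix $0<\gamma<1/3$, and let $m\to\infty$. Put $s=\lceil e^{m/2}\rceil$ and $t=(1-\gamma)e^{-1/2}$. Let $x_1,\ldots,x_s$ be independent uniform points of the sphere $S^{m-1}$. Let $W$ be the step kernel on $s$ equal intervals with values $\sgn\ip{x_i}{x_l}$.

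\emph{Test directions.} Let $\beta$ be the mean absolute value of one coordinate of a uniform point of $S^{m-1}$, so that $\beta=(1+o(1))\sqrt{2/(\pi m)}$. Let $J=m^4$. We can fix unit vectors $\theta_1,\ldots,\theta_J$ such that, uniformly in $x\in S^{m-1}$,
\begin{equation}\label{eq:dirs}
\frac1J\sum_j|\ip{\theta_j}{x}|=\beta+O(1/m),\qquad\frac1J\sum_j\ip{\theta_j}{x}^2=O(1/m).
\end{equation}
Indeed, random vectors have this property, by Hoeffding's inequality and a union bound over a $1/m$-net of the sphere. For $c\in\R^J$ put $\norm{c}_*=(\beta J)^{-1}\sum_j|c_j|$, and let $\Gamma x=(\ip{\theta_j}{x})_{j\in[J]}$. Then $\norm{\Gamma x}_*=(1+o(1))|x|$ uniformly on $\R^m$.

For any $c\in\R^J$ and $t'>0$, the set $K=\{x\in\R^m:\norm{\Gamma x-c}_*\le t'\}$ is convex. The set $(K-K)/2$ lies in a ball of radius $(1+o(1))t'$. By the Brunn--Minkowski inequality, the volume of $K$ is at most that of this ball. A uniform point of the unit ball has a uniform direction, and independently has norm at least $1-1/m$ with probability at least $1/2$. Taking $t'=t+2/m$, we obtain, uniformly in $c$,
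\begin{equation}\label{eq:small}
\PP\big(\norm{\Gamma x_1-c}_*\le t\big)\le2(t+o(1))^m=o(1/s).
\end{equation}

\emph{The action of $W$.} Let $g_j$ be the step function with values $\sgn\ip{\theta_j}{x_l}$, $l\in[s]$. For unit vectors $u,v$ and uniform $x$, we have $\E[\sgn\ip ux\sgn\ip vx]=\frac2\pi\arcsin\ip uv$. Let $\mathcal G$ be the event that, for all $i$ and $j$, the value of $Wg_j$ on the $i$th interval is within $1/m$ of $\frac2\pi\arcsin\ip{\theta_j}{x_i}$. Hoeffding's inequality, conditionally on $x_i$, and a union bound show that $\PP(\mathcal G)\to1$. Now use (\ref{eq:dirs}) and $|\arcsin a-a|\le a^2$. On $\mathcal G$, for every $i$ and every $y$ in the $i$th interval,
\begin{equation}\label{eq:action}
\big\|\tfrac\pi2(Wg_j(y))_j-\Gamma x_i\big\|_*=O(m^{-1/2}).
\end{equation}

\emph{The action of a fixed kernel.} Fix a step kernel $V$ on the same $s$ intervals, with $|V|\le1$. At most $m^2$ of its singular values exceed $1/m$. Hence $\{Vg:\norm{g}_2\le1\}$ has a $2/m$-net in $L^2$ that consists of at most $(3m)^{m^2}$ step functions on these intervals. There are at most $e^{m^7}$ tuples $H=(H_1,\ldots,H_J)$ of net elements. Each is an $\R^J$-valued function with at most $s$ values.

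Say that $H$ \emph{captures} $i$ if $\norm{\Gamma x_i-\frac\pi2c}_*\le t$ for some value $c$ of $H$. For fixed $H$ these events are independent, and by (\ref{eq:small}) each has probability $o(1)$. By Hoeffding's inequality, with probability at least $1-\exp(m^7-\gamma^2s)$ no tuple captures more than $\gamma s$ indices.

Suppose that this happens and that $\mathcal G$ holds. Let $\phi$ be any relabeling. We have $V^\phi g_j=(V(g_j\circ\phi^{-1}))\circ\phi$. So some tuple $H$ satisfies
\[
\int\big\|(V^\phi g_j(y))_j-H(\phi(y))\big\|_*\,dy\le\frac2{\beta m}=O(m^{-1/2}).
\]
The intervals not captured by $H$ have total measure at least $1-\gamma$. By (\ref{eq:inf1}) and (\ref{eq:action}),
\[
4\norm{W-V^\phi}_\square\ge\frac1J\sum_j\norm{(W-V^\phi)g_j}_1\ge\frac{2\beta}\pi\big((1-\gamma)t-o(1)\big).
\]
For large $m$, it follows that the cut distance between $W$ and $V$ is at least
\[
\alpha_m=\frac{1-3\gamma}4\Big(\frac2\pi\Big)^{3/2}\frac1{\sqrt{em}} .
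\]
Lemma \ref{lem:greedy} gives $\pk(\alpha_m)\ge\frac12\exp(\gamma^2s-m^7)$, so $\ln\ln\pk(\alpha_m)\ge m/2-O_\gamma(1)$. Given $\epsilon$, take the largest $m$ with $\alpha_m\ge\epsilon$. Then $m/2=(1-3\gamma)^2/(4\pi^3e\epsilon^2)-O(1)$. Since $\gamma$ was arbitrary, the bound follows.
\end{proof}

\subsection{Kernel-Signals of Bounded Entropy}

Consider $s\times kb$ matrices whose columns are divided into $k$ groups of size $b$. A \emph{selection matrix} is such a matrix with entries in $\{0,1\}$, in which every row has exactly one $1$ in every group. We write $\ip AP=\sum_{i,j}A_{ij}P_{ij}$.

\begin{lemma}\label{lem:sel}
Let $b\ge64$ and $P\in[0,1]^{s\times kb}$.
\begin{enumerate}
\item If $A$ is a selection matrix with $\ip AP\le sk/2$, then $u^\top(A-P)v\ge s\sqrt k/4$ for some $u\in[-1,1]^s$ and $v\in\{\pm1\}^{kb}$.
\item If the entries of $P$ sum to at most $2sk$, and $A$ is a uniformly random selection matrix, then $\PP(\ip AP>sk/2)\le b^{-sk/5}$.
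\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be uniformly random, and let $u_i=\sgn((Av)_i)$. By symmetry and independence, $\E[u_iv_j]=\lambda A_{ij}$, where $\lambda=\E|v_1+\cdots+v_k|/k$. Khintchine's inequality gives $\lambda\ge1/\sqrt{3k}$. Hence $\E[u^\top(A-P)v]=\lambda(sk-\ip AP)\ge s\sqrt k/4$.

In part 2, $\ip AP$ is a sum of independent $[0,1]$-valued variables, with total mean at most $2sk/b$. Chernoff's inequality bounds the probability by $(4e/b)^{sk/2}$. Finally, $4e\le b^{3/5}$ for $b\ge64$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cove}, part 2]
Let $k=\lfloor(2^{-12}\min\{1,r\}/\epsilon)^2\rfloor$. If $c_2$ is small, then $k$ exceeds any prescribed absolute constant, and $k/80\ge c_2/\epsilon^2$. The assumption on $n$ gives $n\ge48e^hk$. We show that $\ln\pk(\epsilon)\ge\Psi(k/80)$.

\emph{A family of kernels.} Put $a=\lfloor e^{h-1}\rfloor$ and $b=64a$, so that $e^h\le b\le24e^h$. Put $n_0=\min\{n,e^{kh/40}\}$. Then $kb\le n_0/2$. Let $s$ be the largest multiple of $kb$ that is at most $n_0/2$, so $s\ge n_0/4$.

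For an $s\times kb$ selection matrix $A$, let $G_A$ be the bipartite graph with one left node for each row, $s/(kb)$ right nodes for each column, and adjacency given by $A$. It has $2s\le n$ nodes, and $\int W_{G_A}=1/(2b)$. Hence $(aW_{G_A},0)\in\EL(h,n)$. Let $R_{ij}\subseteq[0,1]^2$ be the rectangle that corresponds to row $i$ and to the copies of column $j$. Its area is $1/(4skb)$.

Fix a selection matrix $A'$, and let $A$ be uniformly random. For relabelings $\phi,\chi$, let $P_{ij}^{\phi,\chi}$ be the average of $W_{G_{A'}}(\phi(x),\chi(y))$ over $R_{ij}$. The entries of $P^{\phi,\chi}$ sum to at most $4skb/(2b)=2sk$. A relabeling defines a doubly stochastic $2s\times2s$ matrix, which records the fraction of each node interval that is sent to each node interval. The matrix $P^{\phi,\chi}$ is a bilinear function of the matrices of $\phi$ and $\chi$. By Birkhoff's theorem, it is a convex combination of the $((2s)!)^2$ matrices obtained when $\phi$ and $\chi$ permute the node intervals. By Lemma \ref{lem:sel}, except with probability
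\[
((2s)!)^2\,b^{-sk/5}\le\exp\big(4s\ln(2s)-skh/5\big)\le e^{-skh/10},
\]
we have $\ip A{P^{\phi,\phi}}\le sk/2$ for every $\phi$. In that case, part 1 of the lemma and (\ref{eq:inf1}) give, for every $\phi$,
\[
4\,\big\|aW_{G_A}-aW_{G_{A'}}^\phi\big\|_\square\ge\frac{a}{4skb}\cdot\frac{s\sqrt k}4=\frac{2^{-10}}{\sqrt k}\ge4\epsilon .
\]
By Lemma \ref{lem:greedy},
\begin{equation}\label{eq:kerfam}
\ln\pk(\epsilon)\ge skh/10\ge khn_0/40 .
\end{equation}

\emph{A family of signals.} Suppose that $d\ge k$. Now take $b=64$ and $s=d$. For a selection matrix $A$, consider the empty graph on $64k\le n$ nodes, with the signal $f_A$ whose $i$th channel is $r$ times row $i$ of $A$. Fix $A'$. Let $P^\phi_{ij}$ be the average of the $i$th channel of $f_{A'}^\phi/r$ over the $j$th interval. By Birkhoff's theorem, $P^\phi$ is a convex combination of column permutations of $A'$. So, except with probability $(64k)!\,64^{-dk/5}\le e^{-dk/2}$, we have $\ip A{P^\phi}\le dk/2$ for every $\phi$. In that case Lemma \ref{lem:sel} and (\ref{eq:sig}) give
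\[
2\norm{f_A-f_{A'}^\phi}_\square\ge\frac{r}{64kd}\cdot\frac{d\sqrt k}{4}\ge2\epsilon .
\]
Hence $\ln\pk(\epsilon)\ge dk/2$.

If instead $d<k$, then $d\le n_0$, and (\ref{eq:kerfam}) gives $\ln\pk(\epsilon)\ge dk/40$. In both cases, averaging with (\ref{eq:kerfam}) yields
\[
\ln\pk(\epsilon)\ge\frac{khn_0+dk}{80}\ge\Psi(k/80).\qedhere
\]
\end{proof}

\section{Proofs of the Generalization Theorems}\label{app:gen}

The first lemma is the robustness argument of \cite{XM,RL}, stated for covers by sets of small diameter. The second is the usual no-free-lunch argument.

\begin{lemma}\label{lem:up}
If $\X$ can be covered by at most $\sqrt N$ sets of $\delta$-diameter at most $\epsilon$, then $\Gen\le L\epsilon+\zeta_N$ with probability at least $1-p$.
\end{lemma}

\begin{proof}
Take the closures of the sets, make them disjoint, and split them by label. This partitions $\X\times\{0,1\}^C$ into $J\le2^C\sqrt N$ Borel cells $Z_j$. Let $N_j$ count the samples in $Z_j$. The Bretagnolle--Huber--Carol inequality \cite[Proposition A.6.6]{VW} states that, with probability at least $1-p$,
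\[
\sum_j\Big|\nu(Z_j)-\frac{N_j}N\Big|\le\sqrt{\frac{2(J\ln2+\ln(1/p))}N}.
\]
For $\Upsilon\in\Lip$, the loss varies by at most $L\epsilon$ on each cell. Replace it there by the midpoint of its range. This changes each of the two risks by at most $L\epsilon/2$. On the event above, the modified risks differ by at most $\zeta_N$.
\end{proof}

\begin{lemma}\label{lem:low}
Let $0<\epsilon\le1$. If $\X$ contains $P$ points with pairwise cut distances at least $\epsilon$, then the error $\epsilon-N/P$ is unavoidable.
\end{lemma}

\begin{proof}
Let the input be uniform on these points $x_1,\ldots,x_P$. First give all of them the label $0$. The function $\Upsilon(x)=\min\{\epsilon,\min_i\delta_\square(x,X_i)\}$ lies in $\Lip$. It has $\hat{\mathcal R}(\Upsilon)=0$ and $\mathcal R(\Upsilon)\ge\epsilon(1-N/P)\ge\epsilon-N/P$.

Next give the points independent uniform labels $c_j\in\{0,1\}$. On a point outside the sample, any prediction has expected loss at least $1/2$. So any algorithm has expected risk at least $(1-N/P)/2$. The function $x\mapsto\max_jc_j(\epsilon-\delta_\square(x,x_j))_+$ lies in $\Lip$, and has expected risk $(1-\epsilon)/2$. Hence some labeling gives an expected excess risk of at least $(\epsilon-N/P)/2$.
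\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\Lambda=\ln N\ge4$, $\ell=\ln\Lambda+\Lambda/n$ and $t_0=\min\{\ell/h,\Lambda/d\}$. The sum of square roots in the definition of $\varrho$ lies between $t_0^{-1/2}$ and $2t_0^{-1/2}$.

For part 1, let $t=t_0/8$. Then $dt\le\Lambda/8$ and $ht\le\frac14\max\{\ln\Lambda,\Lambda/n\}$. Therefore
\[
\Psi(t)\le\max\{\Lambda^{1/4},\Lambda/4\}+\Lambda/8\le\Lambda/2 .
\]
By Theorem \ref{thm:cove}, Lemma \ref{lem:up} applies with $\epsilon=\sqrt{8c_1/t_0}$. It also applies with a single set and $\epsilon=2+2r$. The smaller of these two values is $O_r(\varrho)$.

For part 2, let $\epsilon=c\varrho$ with a small constant $c=c(r)$, and let $t=c_2/\epsilon^2$. If $c$ is small enough, then $\epsilon\le\min\{1,c_2\}$, $t\ge2t_0$ and $e^{-t/2}\le\epsilon/2$. Since $t\ge2t_0$, either $dt\ge2\Lambda$ or $ht\ge2\ell$. In the second case, $e^{ht}\ge\Lambda^2\ge2\Lambda$ and $nht\ge2\Lambda$. Thus
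\[
\Psi(t)\ge\max\{2\Lambda,t\}\ge\Lambda+t/2 .
\]
If $c_3\ge c^{-2}$, then $n\ge e^h/\epsilon^2$, and Theorem \ref{thm:cove} gives $N/\pk(\epsilon)\le e^{-t/2}\le\epsilon/2$. By Lemma \ref{lem:low}, the error $\epsilon/2$ is unavoidable. For $h=1$, the multiplier $\lfloor e^{h-1}\rfloor$ equals $1$, so the packing consists of simple graphs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Fix $0<\gamma<1$, and let $N$ be large. By Theorem \ref{thm:covb}, both $\ln\kappa_\square((1+\gamma)\epsilon_N)$ and $\ln\kappa_{\spec}(4(1+\gamma)\epsilon_N)$ are at most $(\ln N)^{1/(1+\gamma)}\le\frac12\ln N$. So Lemma \ref{lem:up} applies.

On the symmetric spaces, the same theorem gives $\ln\pk\big((1-\gamma)2\pi^{-3/2}\epsilon_N\big)\ge(\ln N)^{1+\gamma}\ge2\ln N$. So Lemma \ref{lem:low} applies with $N/P\le1/N$. Letting $\gamma$ tend to zero slowly proves part 1 and the symmetric case of part 2. Each non-symmetric space contains the corresponding symmetric space, whose value of $\tau$ is half as large. This gives the remaining case.
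\end{proof}

\section{Proofs of the Results on MPNNs}\label{app:mpnn}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
The assumptions make $W$ a contraction on $L^\infty$ and on $L^1$. By induction on the layers, all features are bounded by a constant that depends only on the listed parameters. Implied constants below have the same dependence.

Let $u$ and $v$ be the features of $(W,f)$ and $(V,g)$ at layer $t-1$. Each coordinate of the aggregated message is a sum of $K$ terms $\alpha(u)\cdot W\beta(u)$, with scalar Lipschitz functions $\alpha,\beta$. We have
\[
\alpha(u)W\beta(u)-\alpha(v)V\beta(v)=(\alpha(u)-\alpha(v))W\beta(u)+\alpha(v)W(\beta(u)-\beta(v))+\alpha(v)(W-V)\beta(v).
\]
By the two contraction properties, the first two terms have $L^1$ norm $O(\int|u-v|)$. By (\ref{eq:inf1}), the third has $L^1$ norm $O(\norm{W-V}_\square)$. The update functions are Lipschitz, so induction and (\ref{eq:sig}) give
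\[
\int|f^{(T)}-g^{(T)}|=O\big(\norm{W-V}_\square+\norm{f-g}_\square\big).
\]
The same bound then holds for the outputs. The output is invariant under relabeling, so we may take the infimum over relabelings of $(V,g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mpnn}]
We use the Gilbert--Varshamov bound: $\{0,1\}^j$ contains at least $e^{j/8}$ words, including $0$, at pairwise Hamming distances at least $j/4$. Let $q$ be the least positive integer for which $k=q^2$ and $s=\lfloor e^{k/8}\rfloor-1$ satisfy $s\ge8\ln(2N)$. Then $q=O(\sqrt{\ln\ln N})$. Choose such words $0,w_1,\ldots,w_s\in\{0,1\}^k$, and put $a_i=w_i/(2kq)$. The points $0,a_1,\ldots,a_s$ are at pairwise $\ell^1$ distances at least $1/(8q)$.

\emph{The network.} Since $d\ge2$, there are points $z_0,\ldots,z_k\in[-r,r]^d$ at pairwise $\ell^\infty$ distances at least $2r/q$. Define
\[
\xi_j(z)=\Big(1-\frac qr\norm{z-z_j}_{\ell^\infty}\Big)_+,\quad j\in[k],\qquad
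\mu_i(a)=\Big(\frac1{16q}-\norm{a-a_i}_{\ell^1}\Big)_+,\quad i\in[s].
\]
At any point, at most one coordinate of $\xi$ is nonzero, and the same holds for $\mu$. So $\xi$ is $2q/r$-Lipschitz from $\ell^\infty$ to $\ell^1$, and $\mu$ is $2$-Lipschitz from $\ell^1$ to $\ell^1$. Use the message function $\Phi(z',z)=\xi(z)/q$, and let the update apply $\mu$ to the aggregated message. The average of the resulting features is
\[
\Pi(W,f)=\int\mu\Big(\frac1q\big(W\xi(f)\big)(x)\Big)dx\in\R^s .
\]

\emph{Its Lipschitz constant.} Let $\sigma\in\{\pm1\}^k$ be uniformly random. For $y\in\R^k$, Khintchine's inequality gives $\norm{y}_{\ell^1}/q\le|y|\le\sqrt3\,\E|\ip\sigma y|$. Since $|\ip\sigma{\xi(f)}|\le1$, inequality (\ref{eq:inf1}) yields
\[
\frac1q\int\norm{(W-V)\xi(f)}_{\ell^1}\le\sqrt3\,\E\,\big\|(W-V)\ip\sigma{\xi(f)}\big\|_1\le4\sqrt3\,\norm{W-V}_\square .
\]
Since $|V|\le1$, inequality (\ref{eq:sig}) yields
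\[
\frac1q\int\norm{V(\xi(f)-\xi(g))}_{\ell^1}\le\frac{4d^2}{r}\norm{f-g}_\square .
\]
The map $\Pi$ is invariant under relabeling. Hence it is $c'$-Lipschitz from $(\KL,\delta_\square)$ to $\ell^1$, where $c'\ge1$ depends only on $r$ and $d$.

\emph{The distribution.} For $\beta\in\{0,1\}^s$, build a bipartite graph with $s$ left groups of $k$ nodes and $k$ right groups of $s$ nodes. Left nodes carry the signal $z_0$, and the $j$th right group carries $z_j$. Join the $i$th left group completely to the $j$th right group exactly when $\beta_i=1$ and $(w_i)_j=1$. The aggregated message is $\beta_ia_i$ on the $i$th left group, and $0$ on the right nodes. Hence $\Pi$ takes the value $\beta/(32qs)$ on this graph.

Choose $2N\le e^{s/8}$ words $\beta$ at pairwise Hamming distances at least $s/4$. The corresponding values of $\Pi$ are at pairwise $\ell^1$ distances at least $1/(128q)$. Let $\nu$ be uniform on these graphs, with label $0$. Given the sample, use the readout function
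\[
\psi(y)=\frac1{c'}\min\Big\{\frac1{128q},\ \min_{i\in[N]}\norm{y-\Pi(X_i)}_{\ell^1}\Big\}.
\]
The network $\Theta=\psi\circ\Pi$ lies in $\Lip$ and vanishes on the sample. It equals $1/(128qc')$ on at least half of the support of $\nu$. Thus $\hat{\mathcal R}(\Theta)=0$ and $\mathcal R(\Theta)\ge1/(256qc')$.
\end{proof}

\end{document}
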